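# A SHARP PENALTY THRESHOLD FOR CHOOSING THE NUMBER OF LINEAR FUNCTIONS IN PIECEWISE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overfitting in least squares regression by maxima of minima of linear functions is studied. The regression function is continuous and piecewise linear with $q_0$ distinct pieces. The $m$ inputs have a density bounded away from zero and infinity on a convex polytope in $\mathbb R^n$, and the noise is Gaussian with variance $\sigma^2$. The fitted coefficients are unrestricted. For fixed $n$ and $q\ge q_0$, the best fit with $q$ linear functions is shown to lower the residual sum of squares of the true function by $2n\lfloor (q-q_0)/2\rfloor\sigma^2\log m+O_P(\log\log m)$. Hence, over any fixed range of $q$ containing $q_0$ and $q_0+2$, a penalty of $\lambda\log m$ per linear function recovers $q_0$ if $\lambda>n$ and overestimates it if $\lambda<n$. In particular, the Bayesian information criterion is consistent. For models in which minima share no linear functions, the range may grow as a small power of $m$, provided that one such model of size $q_0$ contains the regression function.

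## 1. Introduction

This paper determines how much noise is absorbed by superfluous linear functions in multivariate piecewise linear regression, and how large a penalty is needed to exclude them.

Bagirov, Clausen and Kohler [2] estimate a regression function by least squares over maxima of minima of linear functions. They bound the risk up to powers of $\log m$, where $m$ is the sample size. Bagirov, Taheri and Asadi [3] compute such fits by difference of convex optimization. They stress the importance of choosing the number of linear functions, compare a few small models on a validation set, and leave out larger ones because of overfitting. Neither paper shows that the correct number can be identified. Recent guarantees such as [12] concern local convergence within a given model.

The standard tool for this choice is the Bayesian information criterion (BIC) [15], which charges $(n+1)\log m$ for a linear function of $n$ variables. Its usual justification fails here, because superfluous functions are not identifiable and their slopes are unbounded. Counting subspaces, as in general Gaussian model selection [5], bounds the gain in twice the log-likelihood from $q$ functions only by about $2(n+1)q\log m$. This is twice the whole BIC penalty.

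More is known when all breaks occur along one variable. Yao [18] proved that BIC is consistent for step functions. Consistent penalties for changes in slope are given in [7, 13, 19], and the transition between $\log\log m$ and $\log m$ risk for univariate splines is found in [16]. Selection among at most four regimes bounded by two hyperplanes is treated in [17]. For neural networks, Fukumizu [9] showed that two redundant units produce a likelihood ratio of order at least $\log m$. Gassiat and van Handel [10] derive minimal penalties of order $\log\log m$ under a local entropy condition. To our knowledge, neither the sharp size of the likelihood ratio nor the consistency of BIC was known for multivariate continuous piecewise linear regression with unrestricted coefficients.

We settle both questions for Gaussian noise and inputs whose density is bounded above and below on a convex polytope. This covers the noise and input distributions simulated in [3]. Let the regression function be continuous and piecewise linear with $q_0$ pieces, and fix $q\ge q_0$. Theorem 1 shows that the gain in fit and the total squared error at the inputs, in units of the noise variance, both equal

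$$\Big(2n\Big\lfloor\frac{q-q_0}{2}\Big\rfloor+o(1)\Big)\log m .$$

So do the degrees of freedom. Theorem 2 deduces that the critical penalty is $n\log m$ per linear function, a fraction $n/(n+1)$ of that of BIC.

The lower bound is a spike construction in the spirit of [9]: the minimum of two steep functions can interpolate $n$ outliers. The main work is to show that no arrangement of superfluous functions does better. Roughly, if the zero set of such a function is at distance $\beta$ from the nearest other one, it need only be located to precision $\delta=\sqrt{\beta/m}$. Two mutually nearest hyperplanes then have $\delta^{-n}(\beta/\delta)^n=m^n$ distinguishable positions, whatever $\beta$ is. Counting distinguishable positions is familiar from the detection of a single geometric object [1]. Here it must be done simultaneously for all regions of an arrangement.

Section 2 describes the model. Envelopes for functions close to the regression function are constructed in Section 3. Section 4 determines the amount of overfitting. Model selection and an example are the subject of Section 5, and Section 6 contains concluding remarks.

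Throughout, "linear" means affine, $|\cdot|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and "vol" is Lebesgue measure.

## 2. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\geq1$, be a compact convex polytope with nonempty interior. We observe

$$b_i=\varphi_0(a_i)+\sigma\gamma_i,\qquad i=1,\dots,m. \tag{1}$$

The $a_i$ are independent, with a common density on $\Omega$ that lies between two positive constants. The $\gamma_i$ are standard normal, independent of each other and of the inputs, and $\sigma>0$. The function $\varphi_0$ is continuous and piecewise linear on $\Omega$. Its *pieces* are the distinct linear functions that agree with it on some nonempty open set, and $q_0$ is their number. These assumptions hold throughout the paper, and $n,\Omega,\varphi_0,\sigma$ are fixed as $m\to\infty$.

A *formula of size $q$* is a function

$$\Phi(z_1,\dots,z_q)=\max_{k=1,\dots,K}\ \min_{j\in J_k}z_j,\qquad \emptyset\ne J_k\subseteq\{1,\dots,q\}.$$

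The sets $J_k$ are its *terms*. There are finitely many formulas of each size. By distributivity, $\Phi^*(z)=-\Phi(-z)$ is also a formula. Put

$$\mathcal F_\Phi=\{\Phi(\ell_1,\dots,\ell_q):\ \ell_j\text{ linear}\},\qquad \mathcal F_q=\bigcup_{\Phi\text{ of size }q}\mathcal F_\Phi .$$

A continuous piecewise linear function on a convex domain is a maximum of minima of its pieces [14], so $\varphi_0\in\mathcal F_{q_0}$.

If the terms split $\{1,\dots,q\}$ into consecutive blocks of sizes $M_1,\dots,M_K$, we call $\Phi$ a *configuration*. These are the models of [2, 3]. There are at most $2^q$ of size $q$.

Define

$$S(\varphi)=\sum_{i=1}^m(\varphi(a_i)-b_i)^2,\qquad S_\Phi=\min_{\varphi\in\mathcal F_\Phi}S(\varphi).$$

The minimum is attained, because the vectors of fitted values form a finite union of polyhedral cones.

For a linear function $\ell$ let $\|\ell\|=\max_\Omega|\ell|$. We measure the distance to $\varphi_0$ by

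$$d(\varphi)^2=\int_\Omega\min\{1,|\varphi-\varphi_0|\}^2 .$$

Positive constants $c,C$ may change from line to line. They depend only on $n,\Omega,\varphi_0,\sigma$ and the density bounds. A constant $C_q$ may also depend on $q$, while $C_n$ depends on $n$ alone.

We repeatedly use the standard fact that $N$ linear functions on $\mathbb R^V$ have at most $(2N+1)^V$ sign patterns in $\{-,0,+\}^N$.

## 3. Envelopes near the regression function

An *envelope* of $\varphi$ is a measurable function $E:\Omega\to[0,1]$ such that $\min\{1,|\varphi-\varphi_0|\}\le E$. In this section we show that a short list of small envelopes serves all functions close to $\varphi_0$.

### 3.1. Geometric preliminaries

**Proposition 1.**

(a) *If $v\neq0$ is linear and $t>0$, then $\operatorname{vol}\{a\in\Omega:|v(a)|\le t\}\le Ct/\|v\|$.*

(b) *Let $u,u'$ be linear with $\|u\|=\|u'\|=1$. Let $\alpha=\min_\pm\|u\pm u'\|$ and $0<\delta\le1$. Then*

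$$\operatorname{vol}\{a\in\Omega:|u(a)|<\delta,\ |u'(a)|<\delta\}\le C\delta^2/(\alpha+\delta).$$

*If $n=1$ and this set is nonempty, then $\alpha\le C\delta$.*

(c) *Let $\psi\ge0$ be concave on a convex body $D$ with centroid $z$. Then $\psi\le(n+1)\psi(z)$ on $D$, and $\psi\ge\psi(z)/2$ on $(z+D)/2$. In particular, $(\sup_D\psi)^2\operatorname{vol}D\le C\int_D\psi^2$.*

**Proof.** A linear function of norm one has gradient of length at most $C$. If its absolute value is at most $1/2$ somewhere in $\Omega$, this length is also at least $c$. This gives (a).

In (b) we may assume that $\delta\le1/2$ and that the set is nonempty. Let $\vartheta$ be the sine of the angle between the gradients, with $\vartheta=0$ if $n=1$. The volume is at most $C\min\{\delta,\delta^2/\vartheta\}$. Choose $|t|\le C$ with $|\nabla u'-t\nabla u|\le C\vartheta$. Evaluation at a point of the set gives $\|u'-tu\|\le C(\vartheta+\delta)$. Hence $\big||t|-1\big|\le C(\vartheta+\delta)$ and $\alpha\le C(\vartheta+\delta)$, which proves (b).

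For (c), recall the classical property of the centroid that $z-(a-z)/n\in D$ for all $a\in D$. Both pointwise bounds then follow from concavity and nonnegativity. ∎

### 3.2. Rounding the linear functions

The hyperplanes on which two pieces of $\varphi_0$ agree cut $\Omega$ into finitely many full-dimensional closed polytopes, called *cells*. On a cell $P$ the function $\varphi_0$ equals one piece $\ell_P$, and the difference of any two pieces does not change sign. Write $P=\{u_i\ge0\text{ for all }i\}$, with one linear function of norm one for each facet. These functions are the *walls* of $P$. Their indices are taken outside $\{1,\dots,q\}$.

Fix $0<\varepsilon<1/2$ and put $L=\log(e/\varepsilon)$. Call a tuple $(\ell_1,\dots,\ell_q)$ *admissible* if each $\ell_j$ either is a piece of $\varphi_0$ or is at distance more than $\varepsilon$ from every piece. Indices of the second kind are *free*.

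The following quantities depend on a cell $P$, which is shown as a superscript when necessary. For a free index $j$ let

$$R_j=\|\ell_j-\ell_P\|,\qquad u_j=(\ell_j-\ell_P)/R_j .$$

For a wall $i$ let $R_i=\infty$. Suppose that $j$ is free and $i\ne j$ is free or a wall. Put $A_{ij}(\delta)=\min\{1,\delta R_i,\delta R_j\}$, and let $\delta_{ij}$ be the largest $\delta\in(0,1]$ such that

$$A_{ij}(\delta)^2\operatorname{vol}\{a\in\Omega:|u_i(a)|<\delta,\ |u_j(a)|<\delta\}\le\varepsilon^2. \tag{2}$$

This definition is symmetric when both indices are free. Set $\delta_j=\min_i\delta_{ij}$.

Write $\delta=\delta_{ij}$, $A=A_{ij}(\delta)$ and $\beta=\delta+\min_\pm\|u_i\pm u_j\|\le3$. The left side of (2) is continuous and nondecreasing on $(0,1]$, so equality holds unless $\delta=1$. By Proposition 1(b),

$$\delta=1\quad\text{or}\quad \varepsilon^2\le CA^2\delta^2/\beta . \tag{3}$$

Thus $\delta\ge c\varepsilon^2$ and $A\ge c\varepsilon^3$. Moreover,

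$$\delta\ge c\varepsilon^{2/3}\ \text{ if }\min\{R_i,R_j\}\le C,\qquad\quad \beta\le C\delta\ \text{ if }n=1. \tag{4}$$

Let $c_1>0$ be a small constant, fixed in the next proof. A *rounding* on $P$ assigns to each free $j$ numbers $\eta_j,\rho_j$ and a linear function $\tilde u_j$ such that

$$0<\eta_j\le c_1\delta_j,\qquad 1\le\frac{\rho_j}{\min\{R_j,1/\eta_j\}}\le2,\qquad\|\tilde u_j-u_j\|\le\eta_j. \tag{5}$$

Put $w_j^\pm=\rho_j(\pm\tilde u_j+2\eta_j)$ for free $j$, and $w_j^\pm=\pm(\ell_j-\ell_P)$ for the other $j$. Given a formula $\Phi$, the *bumps* of the rounding are the functions

$$\psi=\Big(\min\big\{1,\ \min_{j\in J}w_j^\pm\big\}\Big)_+\quad\text{on }P.$$

Here $J$ runs over the terms of $\Phi$ for the sign $+$, and over those of $\Phi^*$ for the sign $-$.

**Proposition 2.** *Let $\varphi=\Phi(\ell_1,\dots,\ell_q)$ with an admissible tuple, and take any rounding on $P$. The maximum of its bumps is at least $\min\{1,|\varphi-\varphi_0|\}$ on $P$. Every bump satisfies*

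$$\int_P\psi^2\le Cd(\varphi)^2+\varepsilon^2 .$$

**Proof.** Put $v_j=\ell_j-\ell_P$. On $P$ we have $\varphi-\varphi_0=\Phi(v)$ and $\varphi_0-\varphi=\Phi^*(-v)$. Since (2) is unaffected by signs, it suffices to treat the sign $+$, which we omit.

If $j$ is free, then wherever $v_j>0$,

$$w_j\ge\min\{R_j,1/\eta_j\}(u_j+\eta_j)\ge\min\{1,v_j\}.$$

This proves the first assertion.

Fix a term $J$. Put $y_j=\tilde u_j+2\eta_j$ for free $j$. For walls put $y_i=u_i$ and $\eta_i=0$. Let

$$D=\{a\in P:\ y_j(a)\ge0\text{ for all free }j\in J\}.$$

There is nothing to prove if $D$ has volume zero, or if $v_j\le0$ on $P$ for some nonfree $j\in J$. Otherwise $\psi$ is concave on $D$ and vanishes on $P\setminus D$. Let $z$ be the centroid of $D$.

*Case 1: $y_j(z)\ge12\eta_j$ for every free $j\in J$.* On $(z+D)/2$ we have $y_j\ge6\eta_j$ for these $j$. Hence $u_j\ge y_j-3\eta_j\ge y_j/2$ and $v_j\ge w_j/4$. On that set, therefore,

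$$\min\{1,|\varphi-\varphi_0|\}\ge\psi/4\ge\psi(z)/8 .$$

Proposition 1(c) gives $\int_P\psi^2\le Cd(\varphi)^2$.

*Case 2: $y_j(z)<12\eta_j$ for some free $j\in J$.* By Proposition 1(c), $0\le y_j\le C\eta_j$ on $D$. If $c_1$ is small, then $|u_j(z)|\le1/2$ and $|\nabla y_j|\ge c$. So the ray from $z$ in the direction $\nabla y_j$ leaves $D$ within distance $C\eta_j$.

At the exit point one of the constraints $y_i$ defining $D$ vanishes. We have $i\ne j$, because $y_j$ increases along the ray. Since $|\nabla y_i|\le C$, it follows that $y_i(z)\le C\eta_j$. Proposition 1(c) then gives $0\le y_i\le C\eta_j$ on all of $D$.

Both $\eta_i$ and $\eta_j$ are at most $c_1\delta_{ij}$. For small enough $c_1$ we thus have, throughout $D$,

$$y_i,\ y_j\le\delta_{ij}/2,\qquad |u_i|,\ |u_j|<\delta_{ij}.$$

The first pair of inequalities gives $\psi\le A_{ij}(\delta_{ij})$. The second pair and (2) now give $\int_P\psi^2\le\varepsilon^2$. ∎

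### 3.3. Counting the roundings

**Proposition 3.** *The admissible tuples can be divided into at most $q^qL^{Cq}$ types with the following properties. A type determines the free indices, the pieces at the other indices, and all numbers $\eta_j^P,\rho_j^P$.*

(a) *For a type with $s$ free indices there are at most $C^s\varepsilon^{-ns}$ arrays $(\tilde u_j^P)_{j,P}$ such that every tuple of the type satisfies (5), on all cells, with one of these arrays.*

(b) *If $s$ is odd, the type has a free index $j^*$ such that $C^s\varepsilon^{-n(s-1)}$ arrays suffice for the indices $j\ne j^*$.*

**Proof.** *Types.* Let $B$ be one plus the largest norm of a piece. Call a free index $j$ *steep* if $\|\ell_j\|\ge4B$, and *moderate* otherwise. Give each free $j$ a *link* $(i,P)$ as follows.

- If $j$ is steep, its link minimizes $\delta_{ij}^P$. Ties are broken by one fixed ordering of all pairs $(\{i,j\},P)$.
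- If $j$ is moderate, its link minimizes $R_j^P\delta_{ij}^P$.

In both cases $\delta_{ij}^P=\delta_j^P$. Each link carries the three numbers $\delta,A,\beta$ that appear in (3).

Obtain $\eta_j^P$ by rounding $c_1\delta_j^P$ down to a power of two. Obtain $\rho_j^P$ by rounding $\min\{R_j^P,1/\eta_j^P\}$ up to a power of two. The type records the piece at each nonfree index. At each free index it records whether the index is steep, all $\eta_j^P$ and $\rho_j^P$, the link, and the numbers $\delta,A,\beta$ of the link up to a factor of two. Each recorded number has at most $CL$ possible values, so there are at most $(qL^C)^q$ types.

*One index.* Fix a type and a free index $j$ with link $(i,P)$. Write $u=u_j^P$ and $R=R_j^P$. We claim that all the functions $u_j^{P'}$ are determined to within $\eta_j^{P'}$ once we know $u$ to within $c\delta$ and make one further choice among $C/\max\{\delta,A\}$ possibilities.

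Suppose that $j$ is steep. Then $u_j^{P'}$ is the normalization of $u+(\ell_P-\ell_{P'})/R$, which has norm at least $1/3$. So it is a Lipschitz function of $(u,1/R)$. Since $\delta\le\delta_j^{P'}$, it suffices to know $1/R$ to within $c\delta$. As $1/R\le2/\rho_j^P$, this requires at most $C/\min\{1,R\delta\}\le C/\max\{\delta,A\}$ choices.

Suppose that $j$ is moderate. Then $R\le5B$, and the type determines $R$ up to a constant factor. With $C/\delta$ choices for $R$ we determine $\ell_j=\ell_P+Ru$ to within $cR\delta\le cR_j^{P'}\delta_j^{P'}$, which suffices. Here $A\le C\delta$, so the claim again holds.

The unit sphere of $\|\cdot\|$ is the boundary of a polytope in $\mathbb R^{n+1}$. It is covered by $C\delta^{-n}$ sets of diameter $c\delta$. If $\tilde u_i^P$ has already been chosen, then $u$ lies within $\beta$ of $\pm\tilde u_i^P$, and $C(\beta/\delta)^n$ such sets suffice. The same holds when $i$ is a wall, with $\tilde u_i^P=u_i$. The number of choices needed for index $j$ is therefore at most

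$$N_j=\frac{C\delta^{-n}}{\max\{\delta,A\}}\ \text{ without its link},\qquad N_j'=\frac{C(\beta/\delta)^n}{\max\{\delta,A\}}\ \text{ using its link}.$$

If $\delta=1$, both numbers are bounded. Otherwise (3) and $A\le1$ give

$$N_j'\le C\Big(\frac{\beta}{A\delta}\Big)^n\le C\varepsilon^{-n},\qquad N_jN_j'\le C\Big(\frac{\beta}{A^2\delta^2}\Big)^n\le C\varepsilon^{-2n}. \tag{6}$$

*All indices.* Draw an arrow from each free $j$ to the index $i$ of its link. Every path of arrows ends at a wall or enters a cycle of length at least two. We show that each cycle contains an arrow $j'\to j$ with

$$N_jN'_{j'}\le C\varepsilon^{-2n}. \tag{7}$$

First suppose that all indices in the cycle are steep. Along the cycle, the chosen pairs $(\{i,j\},P)$ do not increase in the order used to choose them. Hence they all coincide. The cycle then has length two, and its two links have the same $\delta,A,\beta$. So (7) follows from (6).

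Otherwise, take a moderate index $j$ in the cycle and its predecessor $j'$. By (4), both their links have $\delta\ge c\varepsilon^{2/3}$. In particular, $N_j\le C\varepsilon^{-2(n+1)/3}$. For $n\ge2$ this is at most $C\varepsilon^{-n}$, and (7) follows from (6). For $n=1$ we have $N_j\le C\varepsilon^{-4/3}$, while the second part of (4) gives $N'_{j'}\le C\varepsilon^{-2/3}$. This proves (7).

Select one such pair in each cycle and delete the arrow leaving its index $j$. The remaining arrows form a forest. Describe these indices $j$ without their links, and describe every other free index after the index to which it points. Each selected pair needs $C\varepsilon^{-2n}$ choices and each other index needs $C\varepsilon^{-n}$. This proves (a).

If $s$ is odd, some free index lies outside the selected pairs. Among such indices take $j^*$ farthest from the root of its tree. No remaining arrow points to $j^*$, so its description can be omitted. This proves (b). ∎

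**Definition 3.1.** Let $\mathcal G(\Phi,s,\varepsilon)$ be the set of functions $\varphi=\Phi(\ell_1,\dots,\ell_q)$ such that $d(\varphi)\le\varepsilon$ and at most $s$ of the $\ell_j$ are at distance more than $\varepsilon$ from every piece of $\varphi_0$.

**Proposition 4.** *Let $0\le s\le q$. There are families $\mathcal E_1,\mathcal E_2$, each containing an envelope of every function in $\mathcal G(\Phi,s,\varepsilon)$, such that*

$$|\mathcal E_1|\le q^qL^{Cq}\varepsilon^{-ns},\qquad \int_\Omega E^2\le Cq^{2n}\varepsilon^2\quad(E\in\mathcal E_1),$$

$$|\mathcal E_2|\le L^{C_q}\varepsilon^{-2n\lfloor s/2\rfloor},\qquad \int_\Omega E^2\le C_q\varepsilon^2\quad(E\in\mathcal E_2).$$

**Proof.** Replace each $\ell_j$ that is within $\varepsilon$ of a piece by that piece. The tuple becomes admissible, and $\varphi$ changes by at most $\varepsilon$ at every point. The new function has $d\le C\varepsilon$. If $E$ is an envelope of it, then $\min\{1,E+\varepsilon\}$ is an envelope of the original function.

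Take the roundings from Proposition 3(a), and let $E$ be the maximum of all their bumps, each extended by zero outside its cell. By Proposition 2 this is an envelope. For a fixed cell and sign, the values $w_1^\pm(a),\dots,w_q^\pm(a)$ have at most $(q^2+1)^n$ orderings as $a$ varies. For each ordering a single term attains the maximum. So at most $Cq^{2n}$ bumps are needed, and $\int E^2\le Cq^{2n}\varepsilon^2$. The envelopes that arise in this way form $\mathcal E_1$.

For $\mathcal E_2$, keep these envelopes for types with an even number of free indices. For the other types use Proposition 3(b), and take $\tilde u_{j^*}^P=u_{j^*}^P$. Bumps whose term omits $j^*$ are already determined. Each of the other bumps $\psi$, of which there are at most $C_q$, either vanishes or is concave on a set $P'\cap\{y\ge0\}$ and zero elsewhere. Here $y$ is an unknown linear function, while $P'$ is a polytope determined by the type and the array. Fix a triangulation of $P'$ into at most $C_q$ simplices. We cover the caps of each simplex by dyadic boxes, a simple instance of cap covering [4].

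Let $\Delta$ be one of the simplices. Label its vertices $p_0,\dots,p_n$ so that $y$ is largest at $p_0$. If $y(p_0)\le0$, then $\psi=0$ on $\Delta$. Otherwise let $t_k$ be the fraction of the edge $[p_0,p_k]$ on which $y\ge0$. The cap $U=\Delta\cap\{y\ge0\}$ has volume at least $t_1\cdots t_n\operatorname{vol}\Delta$. On $U$, the $k$th barycentric coordinate is at most $t_k$.

Round each $\max\{t_k,\varepsilon^2\}$ up to a power of two. These bounds on the barycentric coordinates define a set $U'$ with $U\subseteq U'\subseteq\Delta$ and $\operatorname{vol}U'\le C(\operatorname{vol}U+\varepsilon^2)$. Round $\max\{\sup_U\psi,\varepsilon\}$ up to a power of two $H\le1$. Then $\psi\le H\mathbf 1_{U'}$ on $\Delta$, and Propositions 1(c) and 2 give $H^2\operatorname{vol}U'\le C\varepsilon^2$.

There are at most $CL^{n+1}$ possible pairs $(H,U')$ for each simplex. Replacing the unknown bumps by the functions $H\mathbf 1_{U'}$ therefore multiplies the count by at most $L^{C_q}$. This yields $\mathcal E_2$. ∎

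Finally, every good fit spends $q_0$ of its linear functions on the true pieces.

**Proposition 5.** *Let $\varphi=\Phi(\ell_1,\dots,\ell_q)$. For each piece $\ell$ of $\varphi_0$ there is $j$ with $\min\{1,\|\ell_j-\ell\|\}\le Cq^{3/2}d(\varphi)$.*

**Proof.** Take a cell on which $\varphi_0=\ell$. For some $j$, the equality $\varphi=\ell_j$ holds on a subset of this cell of volume at least $c/q$. By Proposition 1(a), $|\ell_j-\ell|\ge c\|\ell_j-\ell\|/q$ on at least half of this subset. Hence $d(\varphi)^2\ge cq^{-3}\min\{1,\|\ell_j-\ell\|\}^2$. ∎

## 4. The amount of overfitting

In all remaining proofs we divide the responses by $\sigma$, and so assume $\sigma=1$. Let $\gamma=(\gamma_1,\dots,\gamma_m)$, and associate with $\varphi$ the vector $h=(\varphi(a_i)-\varphi_0(a_i))_{i\le m}$. Then

$$S(\varphi_0)-S(\varphi)=2\langle\gamma,h\rangle-|h|^2. \tag{8}$$

The next proof combines Proposition 4 with two standard tools: local envelopes, as in [11], and Dudley's sampling argument [8].

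**Proposition 6.** *Let $\sigma=1$, let $m$ be sufficiently large, and let $\Phi$ have size $q$ with $q_0\le q\le m^{1/5}$. With probability at least $1-4(\log m)^{-2q}$, every $\varphi\in\mathcal F_\Phi$ with $S(\varphi)\le S(\varphi_0)$ satisfies*

$$S(\varphi_0)-S(\varphi)+\big(|h|-\sqrt\Lambda\big)^2\le\Lambda+C, \tag{9}$$

*where*

$$\Lambda=n(q-q_0)\log m+C_nq\log q+Cq\log\log m. \tag{10}$$

*For fixed $q$ and sufficiently large $m$, the same holds with*

$$\Lambda=2n\lfloor(q-q_0)/2\rfloor\log m+C_q\log\log m. \tag{11}$$

**Proof.** Put $V=(n+1)q$, and let $\mathcal H$ be the set of vectors $h$ arising from $\mathcal F_\Phi$. Steps 1 and 2 do not use $q\ge q_0$.

*Step 1: a rough bound.* The differences $\ell_j(a_i)-\ell_k(a_i)$ have at most $(q^2m+1)^V$ sign patterns. On each pattern, $h$ depends affinely on the $V$ coefficients. So $\mathcal H\cup(\mathcal H-\mathcal H)$ lies in a union of at most $2(q^2m+1)^{2V}$ linear subspaces of dimension at most $2V+1$. These subspaces depend only on the inputs.

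Let $Z$ be the largest norm of a projection of $\gamma$ onto one of them. Since $\mathbb P(\chi_k^2>t)\le2^{k/2}e^{-t/4}$, there is $T=Cq\log m$ such that

$$\mathbb P(Z^2>T+t)\le m^{-q}e^{-t/4},\qquad t\ge0. \tag{12}$$

If $Z^2\le T$ and $S(\varphi)\le S(\varphi_0)$, then (8) shows that $h$ belongs to

$$\mathcal H_0=\{h\in\mathcal H:|h|^2\le4T\}.$$

*Step 2: from the sample to the integral.* Consider the sets $W=\{|\varphi-\varphi_0|>t\}$ with $\varphi\in\mathcal F_\Phi$ and $t>0$. Membership in $W$ is determined by the signs of $\ell_j(a)-\varphi_0(a)\pm t$. These sets therefore have at most $N=(8qm+1)^{V+1}$ traces on $2m$ points.

Let $\mu$ be the input distribution and $\mu_m$ its empirical version. The relative deviation inequality of Vapnik and Chervonenkis [6, Theorem 5.1] implies that, with probability at least $1-\zeta$, all these sets satisfy

$$\mu(W)\le2\mu_m(W)+4\log(4N/\zeta)/m .$$

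Take $\zeta=m^{-q}$ and integrate against $2t\,dt$ over $(0,1)$. With probability at least $1-m^{-q}$,

$$d(\varphi)^2\le C(|h|^2+T)/m\qquad\text{for all }\varphi\in\mathcal F_\Phi. \tag{13}$$

*Step 3: boxes.* Set $\varepsilon^2=Cq^3T/m$ with a large constant. Then $\varepsilon^2\ge1/m$, and $\varepsilon\to0$ uniformly for $q\le m^{1/5}$. If $h\in\mathcal H_0$, then (13) and Proposition 5 show that each piece is within $\varepsilon$ of some $\ell_j$. For large $m$, distinct pieces require distinct indices. Hence $\varphi\in\mathcal G(\Phi,q-q_0,\varepsilon)$.

The corresponding family $\mathcal E_1$ is nonrandom, and $\log|\mathcal E_1|\le Cq\log m$. Apply Markov's inequality to $\exp\sum_iE(a_i)^2$, using $e^t\le1+2t$ on $[0,1]$. With probability at least $1-m^{-q}$,

$$\sum_iE(a_i)^2\le Cq^{2n+4}\log m\qquad\text{for all }E\in\mathcal E_1 .$$

On $\mathcal H_0$ we have $|h_i|\le2\sqrt T\min\{1,|h_i|\}$. So $\mathcal H_0$ is covered by $|\mathcal E_1|$ boxes $\{|h_i|\le e_i\text{ for all }i\}$, where

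$$e_i=2\sqrt T\,E(a_i),\qquad \sum_ie_i^2\le Cq^{2n+5}\log^2m .$$

*Step 4: a net in each box.* Put $\tau=T^{-1/2}$. Suppose that $N'\geq2$ vectors of $\mathcal H_0$ lie in one box and are pairwise at least $\tau$ apart. Draw $i$ with probability proportional to $e_i^2$, and then draw $z$ uniformly from $[-e_i,e_i]$. For two of the vectors $h,h'$, the probability that $z$ separates $h_i$ from $h_i'$ is

$$\frac{\sum_ie_i|h_i-h_i'|}{2\sum_ie_i^2}\ge\frac{\tau^2}{4\sum_ie_i^2}\ge p:=c\,q^{-2n-6}\log^{-3}m .$$

By a union bound, some $r=\lceil2p^{-1}\log N'\rceil$ pairs $(i,z)$ separate all the vectors. Whether $h_i>z$ is determined by the signs of $\ell_j(a_i)-\varphi_0(a_i)-z$. Thus $N'\le(2qr+1)^V$, which implies

$$\log N'\le C_nq\log q+Cq\log\log m .$$

Take a maximal separated subset of $\mathcal H_0$ in each box. Their union $\mathcal N$ is a $\tau$-net of $\mathcal H_0$ that depends only on the inputs. By Proposition 4 and $\varepsilon^2\ge1/m$, the constants in (10) can be chosen so that

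$$2\log|\mathcal N|+4q\log\log m\le\Lambda .$$

*Step 5: the noise.* Condition on the inputs. With probability at least $1-(\log m)^{-2q}$, all $h'\in\mathcal N$ satisfy $\langle\gamma,h'\rangle\le\sqrt\Lambda|h'|$. Since $\Lambda\le CT$ and $Z^2\le T$, every $h\in\mathcal H_0$ then satisfies

$$\langle\gamma,h\rangle\le\sqrt\Lambda(|h|+\tau)+Z\tau\le\sqrt\Lambda|h|+C .$$

Substitution in (8) gives (9). The failure probabilities sum to at most $3m^{-q}+(\log m)^{-2q}$.

For fixed $q$, using $\mathcal E_2$ in Steps 3 and 4 gives (11). ∎

We can now prove the main result.

**Theorem 1.** *In model (1), fix $q\ge q_0$ and put $\kappa=2n\lfloor(q-q_0)/2\rfloor$. Let $\hat\varphi$ be a measurable minimizer of $S$ over $\mathcal F_q$. With probability $1-O(\log^{-2}m)$,*

$$S(\varphi_0)-S(\hat\varphi)=\kappa\sigma^2\log m+O(\log\log m), \tag{14}$$

$$\sum_{i=1}^m(\hat\varphi(a_i)-\varphi_0(a_i))^2=\kappa\sigma^2\log m+O\big(\sqrt{\log m\log\log m}\big). \tag{15}$$

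*The degrees of freedom of the fit satisfy*

$$\frac1\sigma\sum_{i=1}^m\mathbb E[\gamma_i\hat\varphi(a_i)]=\kappa\log m+O\big(\sqrt{\log m\log\log m}\big). \tag{16}$$

*The same statements hold for minimization over one class $\mathcal F_\Phi$ of size $q$, provided that it contains all functions*

$$\max\big\{\varphi_0,\min\{\ell_1,\ell_1'\},\dots,\min\{\ell_k,\ell_k'\}\big\},\qquad k=\lfloor(q-q_0)/2\rfloor. \tag{17}$$

**Proof.** There are finitely many formulas of size $q$. The upper bound in (14) therefore follows from (9) and (11).

For the lower bound, note that $\mathcal F_q$ contains the functions (17). The number of indices with $\gamma_i\ge(2\log m-5\log\log m)^{1/2}$ is binomial with mean of order $\log^2m$. With probability $1-O(1/m)$ we can thus form $k$ disjoint groups of $n$ such indices.

Almost surely, any $n+1$ inputs are affinely independent. For each group, choose a linear function $u$ that vanishes at its $n$ inputs and at no other input. Choose also a linear function $w$ with $w(a_i)=b_i$ on the group. For large $R$, the function $\min\{w+Ru,w-Ru\}$ interpolates the group and lies below $\varphi_0$ at all other inputs.

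The resulting function (17) removes the $nk$ chosen residuals and leaves the others unchanged. It lowers $S$ by at least $nk(2\log m-5\log\log m)$. This proves (14).

Let $\hat h$ correspond to $\hat\varphi$. By (9) and (14), $(|\hat h|-\sqrt\Lambda)^2=O(\log\log m)$, which gives (15).

The left side of (16) equals $\mathbb E\langle\gamma,\hat h\rangle$. By (8), $\langle\gamma,\hat h\rangle$ is the average of the left sides of (14) and (15). It always lies in $[0,2Z^2]$, where $Z$ is now maximized over the formulas of size $q$. By (12), $\mathbb EZ^4=O(\log^2m)$. The Cauchy–Schwarz inequality shows that the exceptional event contributes $O(1)$ to the expectation. ∎

**Remark 1.** A single superfluous function gains only $O_P(\log\log m)$, and each pair gains about $2n\sigma^2\log m$. The leading term depends on $\varphi_0$ only through $q_0$. For $q\geq q_0+2$, the parameter count $(n+1)q$ understates the degrees of freedom by an unbounded factor.

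## 5. Selection of the model

### 5.1. The critical penalty

Let $\mathcal L_m$ be a finite nonrandom list of formulas, and let $\lambda>0$. The following rule does not require knowledge of $\sigma$. For $\lambda=n+1$ it is BIC.

**Algorithm 1** Selection of a formula.

1. (Fitting). Compute $S_\Phi$ for every $\Phi\in\mathcal L_m$.
2. (Penalization). Compute $I(\Phi)=m\log(S_\Phi/m)+\lambda q\log m$, where $q$ is the size of $\Phi$.
3. (Selection). Return a minimizer $\hat\Phi$ of $I$.

**Theorem 2.** *In model (1), suppose that for all large $m$ the list $\mathcal L_m$ contains a fixed formula $\Phi_0$ of size $q_0$ with $\varphi_0\in\mathcal F_{\Phi_0}$.*

(a) *Let $\lambda>n$. There is $\theta>0$, depending only on $n$ and $\lambda$, with the following property. Suppose that $\mathcal L_m$ has no formula of size above $m^\theta$, and at most $B_0^q$ formulas of each size $q$, for a constant $B_0$. Then, with probability tending to one, $\hat\Phi$ has size $q_0$ and $\varphi_0\in\mathcal F_{\hat\Phi}$.*

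(b) *Let $\lambda<n$, and suppose that $\mathcal L_m$ also contains $\Phi_1=\max\{\Phi_0,\min\{z_{q_0+1},z_{q_0+2}\}\}$. Then, with probability tending to one, $\hat\Phi$ has size greater than $q_0$.*

**Proof.** All assertions below hold with probability tending to one. We have $S_{\Phi_0}\le S(\varphi_0)=(1+o(1))m$.

First consider the finitely many formulas $\Phi$ of size at most $q_0$ with $\varphi_0\notin\mathcal F_\Phi$. For each of them, $\inf_{\mathcal F_\Phi}d>0$. Indeed, suppose that $d\to0$ along a sequence in $\mathcal F_\Phi$. By Proposition 5, along a subsequence every piece is the limit of one of the linear functions. Then the size is $q_0$ and all the linear functions converge, so $\varphi_0\in\mathcal F_\Phi$, a contradiction.

By (13), $|h|^2\ge cm$ throughout such a class. By (8) and (12), $S_\Phi\ge S(\varphi_0)+cm$. Hence $I(\Phi)>I(\Phi_0)$, and these formulas are not selected.

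(a) Assume $\theta\le1/5$. Since $\sum_{q\geq1}4B_0^q(\log m)^{-2q}\to0$, the bound (9) with (10) holds simultaneously for all listed formulas of size $q=q_0+s>q_0$. Moreover, $\Lambda=o(m)$ uniformly. Therefore, uniformly over these formulas,

$$I(\Phi)-I(\Phi_0)\ge\lambda s\log m-(1+o(1))\big(ns\log m+C_nq\log q+Cq\log\log m\big).$$

If $q<2q_0$, the last two summands are $o(\log m)$. If $q\ge2q_0$, then $q\le2s$, and their sum is at most $(2C_n\theta+o(1))s\log m$. The difference is thus positive for $\theta=\min\{1/5,(\lambda-n)/(4C_n)\}$.

(b) By Theorem 1, every formula $\Phi$ of size $q_0$ has $S_\Phi\ge S(\varphi_0)-O(\log\log m)$, whereas $S_{\Phi_1}=S(\varphi_0)-(2n+o(1))\log m$. Hence

$$I(\Phi)-I(\Phi_1)\ge(2n-2\lambda-o(1))\log m>0 .$$

Formulas of smaller size have already been excluded. ∎

**Corollary 1.** *In each of the following cases, BIC selects, with probability tending to one, a formula of size $q_0$ whose class contains $\varphi_0$. In both cases every $\lambda<n$ selects a larger size with probability tending to one.*

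1. *The function $\varphi_0$ is any continuous piecewise linear function, and the list consists of all formulas of size at most a fixed $Q\ge q_0+2$.*
2. *The function $\varphi_0$ is represented by a configuration of size $q_0$, and the list consists of all configurations of size at most $m^\theta$, where $\theta=\theta(n)>0$ is sufficiently small.*

**Proof.** Both lists satisfy the assumptions of both parts of Theorem 2. ∎

**Remark 2.** The proof of Theorem 2(a) uses global minimization only through $S_{\Phi_0}\le S(\varphi_0)$. Its conclusion therefore holds when Step 1 is carried out by a local method, such as that of [3], provided that with probability tending to one the fit found for $\Phi_0$ is at least as good as $\varphi_0$. The method may perform arbitrarily on the other formulas.

**Remark 3.** Some bound on the size is necessary. The construction in the proof of Theorem 1, started from a constant below all responses, interpolates the data with $2\lceil m/n\rceil+1$ linear functions. In that case $I=-\infty$.

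### 5.2. Illustrative example

In [3], the function

$$\varphi_0(a)=2\max\{1,\min\{2a+3,-8a+3\}\},\qquad a\in[-2,2],$$

is fitted by $K$ minima of $M$ linear functions each, with $(K,M)$ among $(1,1)$, $(2,1)$, $(2,2)$, $(3,2)$, $(4,2)$ and $(5,2)$. Here $n=1$ and $q_0=3$. Let $\sigma>0$.

The first two configurations have fewer than three functions, and they are excluded as in the proof of Theorem 2. For $K\ge2$, the configuration $(K,2)$ contains the functions (17), since $\lfloor(2K-3)/2\rfloor=K-2$. By Theorem 1 its gain over $\varphi_0$ is $2(K-2)\sigma^2\log m+O_P(\log\log m)$. Consequently,

$$I(K,2)-I(2,2)=\big(2(\lambda-1)(K-2)+o_P(1)\big)\log m .$$

With probability tending to one, BIC selects the smallest correct configuration in this list, namely $(2,2)$. Every $\lambda<1$ selects the largest one, $(5,2)$.

## 6. Conclusions

We determined the leading term of the overfit of continuous piecewise linear least squares in every fixed dimension, for Gaussian noise and inputs with a density bounded above and below on a convex polytope. To first order, the best use of superfluous linear functions is to pair them and let each pair interpolate $n$ outliers. The critical penalty is therefore $n\log m$ per linear function, and BIC identifies the number of pieces without bounds on the fitted slopes or on the sizes of the fitted regions.

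The results do not cover the boundary value $\lambda=n$ or supports with curved boundary. When every configuration representing $\varphi_0$ needs repeated or inactive functions, Corollary 1(1) still recovers the number of pieces. Whether BIC applied to configurations alone finds a smallest one in that case remains open.
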